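\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Exact Continuity Thresholds for Unique Ergodicity of Filters]{Exact Continuity Thresholds for Unique Ergodicity of Non-Linear Filters with a Reachable State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demirci and Y\"uksel showed that a non-linear filter with a reachable state is uniquely ergodic if the hidden chain is a Wasserstein contraction on a compact space and the channel is Lipschitz in total variation. We determine how far these two conditions can be relaxed. When they are replaced by concave moduli $\varphi(r)<r$ and $2\omega(r)$, the conclusion holds for all models if and only if
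$\sum_n\exp\bigl(-\sum_{k\le n}\omega(\varphi^{k}(1))\bigr)=\infty$, where $\varphi^k$ is the $k$-th iterate. Finite observation alphabets obey a different law. For $\varphi(r)=\theta r$ and a regular modulus $\omega$, given up to a constant factor, the exact condition is $\sum_k 1/(k^2\omega(\theta^k))=\infty$.
\end{abstract}

\maketitle

\section{Introduction}

A reachable state is often easy to find for a filter process, and it is natural to ask how much regularity is needed to deduce unique ergodicity from it. By \cite[Theorem 1]{DY}, on a compact state space it suffices that the transition kernel be a strict $W_1$-contraction and the channel be Lipschitz in total variation. This paper replaces that pair of hypotheses by a series test on two concave moduli, and constructs a counterexample whenever the test fails. For strict contractions and regular moduli, a second exact test is obtained for finite alphabets.

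For instance, with contraction rate $\theta$, the channel modulus $\gamma/\log(1/r)$ is sufficient precisely when $\gamma\le2\log(1/\theta)$. For finite alphabets every $\gamma$ is allowed, and the transition occurs at the order $\log\log(1/r)/\log(1/r)$.

\section{Notation and preliminaries}

The hidden state takes values in a compact metric space $(\X,d)$, and the observations in a Polish space $\Y$. The set $\Z$ of probability measures on $\X$ is compact in the weak topology, which is metrized by the Wasserstein distance $W_1$. Total variation is normalized so that singular probability measures are at distance $2$. The \emph{affinity} of two probability measures with densities $p,p'$ is $\int\sqrt{pp'}$.

A \emph{model} consists of a transition kernel $\T$ on $\X$ and a channel $\Q$ from $\X$ to $\Y$. Under $P_z$, the sequence $(X_n)_{n\ge0}$ is a $\T$-chain with $X_0\sim z$. Given this chain, $Y_1,Y_2,\dots$ are independent with $Y_n\sim\Q(\cdot|X_n)$. We write $Y_1^n=(Y_1,\dots,Y_n)$. The filter
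\[
Z_0=z,\qquad Z_n=P_z(X_n\in\cdot\mid Y_1^n)
\]
satisfies the Bayes recursion $Z_{n}=F(Z_{n-1},Y_n)$ and is a Markov chain on $\Z$, whose kernel is denoted by $\eta$. It is \emph{uniquely ergodic} if $\eta$ has exactly one invariant probability measure.

\begin{definition}
A point $z^*\in\Z$ is \emph{reachable} if $\sum_{n\ge1}\eta^n(O|z)>0$ for all $z\in\Z$ and all open $O\ni z^*$. It is \emph{aperiodic} if, for each such $O$, we have $\eta^n(O|z^*)>0$ for all large $n$. The channel is \emph{non-degenerate} if the measures $\Q(\cdot|x)$, $x\in\X$, are mutually absolutely continuous.
\end{definition}

\begin{definition}
A \emph{modulus} is a continuous, concave, non-decreasing function from $[0,\infty)$ to itself which vanishes at $0$ and nowhere else.
\end{definition}

\subsection{Literature Review}

The uniqueness problem goes back to Blackwell \cite{Blackwell}. Kaijser \cite{Kaijser} showed that ergodicity of the hidden chain is not enough. Kochman and Reeds \cite{KR} gave a sufficient condition for finite models, and Chigansky and van Handel \cite{CvH} solved the countable case. On general spaces, van Handel \cite{vH09} treated non-degenerate observations of chains which are ergodic in total variation. He later showed that a trivial tail $\sigma$-field cannot replace this form of ergodicity \cite{vH12}.

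A Wasserstein contraction need not be ergodic in total variation, and for such chains the closest results that we know of are the following two. Tong and van Handel \cite{TvH} obtain stability and unique ergodicity for non-degenerate channels from an asymptotic coupling which is fast enough for Kakutani's theorem to apply. Demirci and Y\"uksel \cite{DY} allow degenerate channels. They prove that the kernels $\eta^n$ are Lipschitz uniformly in $n$, and combine this with reachability. (They also treat transition kernels which are Lipschitz in total variation; we do not consider that alternative.) Both arguments use a summability property of the discrepancies between the observations of two coupled trajectories. The thresholds found here lie beyond the summable range. For the weak Feller property alone, continuity without any modulus suffices \cite{FKZ,KSY}.

The series in Theorem~\ref{general} has the form of the sufficient conditions of Harris \cite{Harris} and Berbee \cite{Berbee} for chains with infinite memory; see \cite{BCJO} for later developments, including couplings over geometrically growing blocks. Those conditions concern the conditional law of the next symbol given the observed past. For a filter this law passes through the Bayes recursion, which need not contract. The same kind of series governs random coverings \cite{Shepp}, and we borrow the second moment method used there. Our counterexamples hide a parity bit, as do those of \cite{Kaijser,vH12}. The second one protects the bit by checks at all scales, in the spirit of tree codes \cite{Schulman}. The passage from uniqueness to convergence is Kunita's convexity argument \cite{Kunita}.

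\section{Main Results}

\subsection{Unique Ergodicity}

Let $\varphi$ and $\omega$ be moduli, with $\varphi(r)<r$ for all $r>0$.

\begin{assumption}\label{moduli}
For all $x,x'\in\X$,
\begin{itemize}
\item[(i)] $W_1(\T(\cdot|x),\T(\cdot|x'))\le\varphi(d(x,x'))$;
\item[(ii)] $\norm{\Q(\cdot|x)-\Q(\cdot|x')}_{TV}\le2\,\omega(d(x,x'))$.
\end{itemize}
\end{assumption}

Assumption 2 of \cite{DY} is the case where both moduli are linear. Fix $r_0>0$, let $r_{k+1}=\varphi(r_k)$, so that $r_k\downarrow0$, and consider the series
\begin{equation}\label{test}
\sum_{n\ge1}\exp\Bigl(-\sum_{k=1}^n\omega(r_k)\Bigr).
\end{equation}
Its convergence does not depend on $r_0$, since any orbit of $\varphi$ lies below any other after a shift of the index.

\begin{theorem}[\bf Exact Test for General Observation Spaces]\label{general}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that \eqref{test} diverges. For every model satisfying Assumption~\ref{moduli}, the following are equivalent:
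\begin{itemize}
\item[(a)] the filter has a reachable state;
\item[(b)] the filter is uniquely ergodic;
\item[(c)] there is a probability measure $\nu$ on $\Z$ such that $\eta^nf\to\nu(f)$ uniformly for every continuous $f:\Z\to\mathbb R$.
\end{itemize}
All three hold if the channel is non-degenerate.
\item[(ii)] Suppose that \eqref{test} converges. There is a model satisfying Assumption~\ref{moduli}, with a non-degenerate channel and countable $\Y$, whose filter has an aperiodic reachable state and more than one invariant probability measure.
\end{itemize}
\end{theorem}

In particular, under Assumption 2 of \cite{DY}, the aperiodicity hypothesis in the convergence statement of \cite[Theorem 1]{DY} can be dropped. The next result shows that the infinite alphabet in (ii) cannot in general be avoided.

\begin{assumption}\label{regular}
We have $\varphi(r)=\theta r$ with $0<\theta<1$. With $\omega_k:=\omega(\theta^k)$, the sequence $k\omega_k$ is eventually non-decreasing and $\limsup_k\omega_{2k}/\omega_k<1$.
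\end{assumption}

\begin{theorem}[\bf Exact Test for Finite Alphabets]\label{finite}
Under Assumption~\ref{regular}, consider the series
\begin{equation}\label{test2}
\sum_{k\ge1}\frac1{k^2\,\omega(\theta^k)}.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{test2} diverges, the conclusions of Theorem~\ref{general}(i) hold for every model with finite $\Y$ which satisfies Assumption~\ref{moduli} with some constant multiple of $\omega$.
\item[(ii)] If \eqref{test2} converges, there is such a model, with $|\Y|=7$, whose filter has an aperiodic reachable state and more than one invariant probability measure.
\end{itemize}
\end{theorem}

Parts (ii) are proved in Section~\ref{examples}, and parts (i) in Section~\ref{proofs}.

\begin{corollary}
In each case below, the moduli are prescribed near $0$. Reachability implies unique ergodicity for all models of the indicated kind satisfying Assumption~\ref{moduli} if and only if the stated condition holds.
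\begin{itemize}
\item[(i)] For $\varphi(r)=\theta r$ and $2\omega(r)=\gamma/\log(1/r)$, the condition is $\gamma\le2\log(1/\theta)$.
\item[(ii)] For $\varphi(r)=r-\beta r^{1+a}$ and $2\omega(r)=\gamma r$, where $a,\beta,\gamma>0$, the condition is that either $a<1$, or $a=1$ and $\gamma\le2\beta$.
\item[(iii)] For finite $\Y$, $\varphi(r)=\theta r$, and $\omega$ ranging over the positive multiples of $(\log\log(1/r))^a/\log(1/r)$, where $a\ge0$, the condition is $a\le1$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), the terms of \eqref{test} are of order $n^{-\gamma/(2\log(1/\theta))}$. In (ii), $r_{k+1}^{-a}-r_k^{-a}=a\beta+O(r_k^a)$, so $r_k\sim(a\beta k)^{-1/a}$, which settles $a\ne1$. For $a=1$ we get $1/r_k=\beta k+O(\log k)$, and the terms are of order $n^{-\gamma/(2\beta)}$. In (iii), Assumption~\ref{regular} holds and the terms of \eqref{test2} are of order $1/(k\log^ak)$.
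\end{proof}

\subsection{Filters with a reachable state and several invariant measures}\label{examples}

Both examples use the same hidden chain. Let $\X=\{0,1\}^{\{0,1,2,\dots\}}$, and let $d(x,x')=r_k$ when $k$ is the first index at which $x$ and $x'$ differ. A transition places a new fair bit in front of the current state. Using the same bit for two states proves Assumption~\ref{moduli}(i). The invariant law $\pi$ is the uniform product measure.

All sums of bits are taken modulo $2$. Define the \emph{increments} of $x$ by $e_i(x)=x_i+x_{i+1}$, and let $B=\{x:x_0=0\}$. If $X_0$ is the zero sequence $\mathbf 0$, then the variables $\zeta_n=e_0(X_n)$, $n\ge1$, are independent fair bits, and
\begin{equation}\label{parity}
e(X_n)=(\zeta_n,\dots,\zeta_1,0,0,\dots),\qquad X_n\in B\iff\zeta_1+\dots+\zeta_n=0 .
\end{equation}

\begin{lemma}\label{twomeasures}
Let $\Q$ satisfy Assumption~\ref{moduli}(ii) for some modulus and depend on $x$ only through $e(x)$. Suppose that some symbol, called the blank, has a positive probability which does not depend on $x$. Then $\pi$ is an aperiodic reachable state of the filter. If also
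\begin{equation}\label{bias}
\inf_n\E_{\delta_{\mathbf 0}}\bigl|Z_n(B)-\tfrac12\bigr|>0,
\end{equation}
then the filter has more than one invariant probability measure.
\end{lemma}

\begin{proof}
As in \cite{DY}, a run of $n$ blanks takes the filter from $z$ to $z\T^n$. This tends to $\pi$, and equals $\pi$ if $z=\pi$, which proves the first claim.

The kernel $\eta$ is weak Feller (see Lemma~\ref{continuity} below), so limit points of the Ces\`aro averages of $\eta^n(\cdot|z)$ are invariant. Complementing all hidden bits preserves $P_\pi$, so $Z_n(B)=1/2$ almost surely under $P_\pi$. Thus the continuous function $z\mapsto|z(B)-1/2|$ has integral zero for the limit points obtained from $\pi$. By \eqref{bias}, it has positive integral for those obtained from $\delta_{\mathbf 0}$.
\end{proof}

\subsubsection{A Countable Alphabet}

\begin{proof}[Proof of Theorem~\ref{general}(ii)]
Choose $r_0$ with $\omega(r_0)\le1/2$, and set
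\begin{equation}\label{survival}
S_0=1,\qquad S_g=\prod_{k=1}^g(1-\omega(r_k)).
\end{equation}
By hypothesis $\sum_gS_g<\infty$. Choose positive integers $\ell(g)\to\infty$ with $\sum_g2^{\ell(g)}S_g<\infty$. Then choose a non-increasing sequence $c_k\in(0,1)$ with $\sum_gc_{\ell(g)}\le1/4$.

Let $\Y$ be the set of finite binary words. In state $x$, the channel draws an integer $K\ge0$ with $\Pr(K>i)=\omega(r_{i+1})$ for $i\ge0$. With probability $1-c_K$ it outputs $(e_0(x),\dots,e_{K-1}(x))$, and otherwise it outputs a uniformly random word of length $K$. This channel is non-degenerate, and the empty word is a blank.

If $d(x,x')=r_k$ with $k\ge1$, the first $k-1$ increments of $x$ and $x'$ agree. The outputs can therefore be coupled to agree unless $K>k-1$, which has probability $\omega(r_k)$. For $k=0$ they agree unless $K>0$, which has probability at most $\omega(r_0)$. Hence Assumption~\ref{moduli}(ii) holds.

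To verify \eqref{bias}, fix $n$ and let $K_1,\dots,K_n$ be the observed lengths. For $0\le i<g\le n$, the word at time $n+1-g+i$ reports on $\zeta_{n+1-g}$ exactly when its length exceeds $i$. Let $A_g$ be the event that at least one of the words reporting on $\zeta_{n+1-g}$ has length at least $\ell(g)$. Then
\[
v_g:=\Pr(A_g^c)=\prod_{i=1}^{g}\bigl(1-\omega(r_{\max(i,\ell(g))})\bigr)
\]
satisfies $v_g<1$ and $v_g\le2^{\ell(g)}S_g$. The events $A_g$ are increasing in the independent variables $K_1,\dots,K_n$, so they are positively correlated by Harris's inequality. Thus $A=\bigcap_{g\le n}A_g$ has probability at least $\prod_{g\ge1}(1-v_g)>0$.

On $A$, read each $\zeta_{n+1-g}$ from the earliest word of length at least $\ell(g)$ which reports on it. Given the lengths, all readings are correct with probability at least $1-\sum_gc_{\ell(g)}\ge3/4$. By \eqref{parity}, they then decide whether $X_n\in B$. Since $A$ is determined by $Y_1^n$,
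\[
\E\bigl[\1_A\max(Z_n(B),1-Z_n(B))\bigr]\ge\tfrac34\Pr(A).
\]
Therefore $\E|Z_n(B)-1/2|\ge\Pr(A)/4$, and Lemma~\ref{twomeasures} applies.
\end{proof}

\begin{remark}
Take this channel with $c_k=0$, and suppose only that $\sum_k\omega(r_k)=\infty$. By the Borel--Cantelli lemma, every increment of $X_0$ is eventually displayed. Hence the models covered by Theorem~\ref{general}(i) include some in which arbitrarily close initial states give mutually singular laws to the observation sequence.
\end{remark}

\subsubsection{An Alphabet of Seven Symbols}

A finite alphabet cannot carry long words. The next channel instead sends rare parity checks, which are selected by the most recent increments.

\begin{proof}[Proof of Theorem~\ref{finite}(ii)]
Take $r_k=\theta^k$, and put $\delta_j=\min(\omega_{2^j},j^22^{-j})$ and $f_j=2^j\delta_j$. Grouping \eqref{test2} into dyadic blocks shows that $\sum_j1/f_j<\infty$. Let $n_j=\lceil\log_2(f_j/128)\rceil$ and $s_j=n_j+j+3=O(j)$. Choose $j_0$ so large that
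\[
\sum_{j\ge j_0}128/f_j\le1,\qquad\text{and}\qquad n_j\ge1,\quad s_j\le2^{j-2},\quad s_j\delta_j\le1\quad\text{for }j\ge j_0 .
\]
By Kraft's inequality, there is a prefix-free family of binary words of lengths $n_j$, $j\ge j_0$. A binary sequence has \emph{mode} $j$ if it begins with the $j$-th word. It has at most one mode.

For each $j\ge j_0$, choose linear forms $\chi_{j,u}:\mathbb F_2^{2^j}\to\mathbb F_2$, indexed by $u\in\{0,1\}^{j+3}$, such that at each non-zero vector at least a quarter of the forms are non-zero. Independent uniform forms have this property with positive probability: by Hoeffding's inequality, each of the fewer than $2^{2^j}$ non-zero vectors fails with probability at most $\exp(-2^j)$.

Let $\Y=\{\text{blank}\}\cup(\{0,1\}\times\{0,1,*\})$, and let $\varepsilon\in(0,1/2]$. In a state with increments $e$, the channel outputs the blank with probability $\varepsilon$, and otherwise a pair $(e_0,b)$. If $e$ has mode $j$, then with probability $\delta_j$ we take
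\[
b=\chi_{j,u}(e_0,\dots,e_{2^j-1}),\qquad\text{where } u=(e_{n_j},\dots,e_{s_j-1}).
\]
In all other cases $b=*$.

\emph{Continuity.} Let $d(x,x')=\theta^k$ with $k\ge2$, so that the first $k-1$ increments agree. If either increment sequence has a mode $j$ with $2^j\le k-1$, the two output laws coincide. Otherwise $b\ne*$ has probability at most $\omega_k$ in each state, and the laws are within $2\omega_k$ in total variation. Thus Assumption~\ref{moduli}(ii) holds with the modulus $\max(1,1/\omega_2)\,\omega$.

\emph{Separation of two trajectories.} Let $\rho(e,e')$ be the affinity of the output laws for the increment sequences $e,e'$. Fix $e,e'$ with $e_0\ne e_0'$. For independent fair bits $\xi_i$, let $e^{(k)}=(\xi_k,\dots,\xi_1,e)$ and $e'^{(k)}=(\xi_k,\dots,\xi_1,e')$. We claim that for $g\ge1$,
\begin{equation}\label{gap}
\E\prod_{k=0}^{g-1}\rho(e^{(k)},e'^{(k)})\le v_g:=\varepsilon\exp\bigl(-\#\{j\ge j_0:2^j\le g\}\bigr).
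\end{equation}
The factor with $k=0$ equals $\varepsilon$. For $j\ge j_0$ and $3\cdot2^{j-2}\le k<2^j$, let $I_k$ be the indicator that both sequences have mode $j$ and their parity checks differ. The difference of their first $2^j$ coordinates is non-random and non-zero. Hence $I_k$ depends only on $\xi_k,\dots,\xi_{k-s_j+1}$, and $\E I_k\ge2^{-n_j}/4\ge16/f_j$. The $k$-th factor in \eqref{gap} is at most $1-(1-\varepsilon)\delta_jI_k\le\exp(-\delta_jI_k/2)$.

Within this range of $k$, the indicators in one residue class modulo $s_j$ are independent. H\"older's inequality over the $s_j$ classes, together with $\exp(-t)\le1-t/2$ on $[0,1]$, gives
\[
\E\exp\Bigl(-\frac{\delta_j}2\sum_kI_k\Bigr)\le\prod_k\bigl(\E\exp(-s_j\delta_jI_k/2)\bigr)^{1/s_j}\le\exp\Bigl(-\frac{\delta_j}4\cdot2^{j-2}\cdot\frac{16}{f_j}\Bigr)=\exp(-1).
\]
The $j$-th range uses only bits with indices in $(2^{j-1},2^j)$, so different ranges are independent. This proves \eqref{gap}. Since $\exp(1)>2$, the sum $\sum_gv_g$ is a finite multiple of $\varepsilon$. Fix $\varepsilon$ so that it is at most $1/5$.

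\emph{Decoding.} Start from $\mathbf 0$ and estimate $\zeta=(\zeta_1,\dots,\zeta_n)$ by maximum likelihood. Let $D\in\{0,1\}^n$ have support $t_1<\dots<t_m$, with $m\ge1$, and put $t_{m+1}=n+1$. Given $\zeta$, the probability that $\zeta+D$ has at least the likelihood of $\zeta$ is bounded by the affinity of the two observation laws. This is a product of $n$ one-step affinities. Applying \eqref{gap} conditionally on $\zeta_1,\dots,\zeta_{t_i}$, for $i=m,\dots,1$ in turn, bounds its expectation by $\prod_iv_{t_{i+1}-t_i}$. The gaps $t_{i+1}-t_i$ determine $D$, so the error probability is at most $\sum_{m\ge1}5^{-m}=1/4$. By \eqref{parity}, $\E|Z_n(B)-1/2|\ge1/4$, and Lemma~\ref{twomeasures} applies.
\end{proof}

\section{Proof of the Main Theorems}\label{proofs}

Assumption~\ref{moduli} is in force throughout this section. We show first that two ergodic invariant measures can be coupled so that the two filters predict the same law for all future observations. We then use reachability to show that two stationary filters with this property coincide. Both steps rely on the construction in Section~\ref{grafts}.

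\subsection{Indistinguishable priors}

Optimal transport plans can be selected measurably \cite[Corollary 5.22]{Villani}. Hence there is a kernel $\C$ on $\X^2$ which couples $\T(\cdot|x)$ and $\T(\cdot|x')$ with mean distance at most $\varphi(d(x,x'))$. For a $\C$-chain $(X_k,X_k')$, write $d_k=d(X_k,X_k')$. Jensen's inequality gives $\E d_{k+1}\le\varphi(\E d_k)$. It follows that the Feller kernel $\T$ has a unique invariant law $\pi$, and that $W_1(z\T^n,\pi)\to0$ uniformly in $z$. Since $\eta(\cdot|z)$ has barycenter $z\T$, every $\eta$-invariant law has barycenter $\pi$.

The channel is continuous in total variation. It therefore has a jointly measurable density $q(y|x)$ with respect to $\lambda=\sum_{i\ge1}2^{-i}\Q(\cdot|x^i)$, where $(x^i)$ is dense in $\X$. For $y\in\Y^n$, define
\[
zM_y(A)=\E_z\Bigl[\1_A(X_n)\prod_{k=1}^nq(y_k|X_k)\Bigr],\qquad p_z(y)=zM_y(\X).
\]
Then $p_z$ is the density of $Y_1^n$, and $Z_n=zM_y/p_z(y)$ at $y=Y_1^n$. Put
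\[
H_n(z,z')=1-\int\sqrt{p_zp_{z'}}\,d\lambda^n .
\]

\begin{definition}
Two priors are \emph{indistinguishable} if they give the same law to $(Y_k)_{k\ge1}$, that is, if $H_n(z,z')=0$ for all $n$. Let $\I_m\subset\Z^m$ be the set of pairwise indistinguishable $m$-tuples. Let $\eta_m$ be the kernel on $\I_m$ which draws $Y_1$ from the common law and applies $F(\cdot,Y_1)$ to each coordinate.
\end{definition}

The identity $p_z(y,y')=p_z(y)p_{F(z,y)}(y')$ shows that the updated tuple is almost surely in $\I_m$. Note that $\eta_1=\eta$.

\begin{lemma}\label{continuity}
Each $H_n$ is continuous, each $\I_m$ is compact, and each $\eta_m$ is weak Feller.
\end{lemma}

\begin{proof}
Let $\norm{\cdot}_{BL}$ be the supremum of a signed measure over $1$-Lipschitz functions bounded by $1$. Start a $\C$-chain from an optimal coupling of $z$ and $z'$. Then
\[
\int\norm{zM_y-z'M_y}_{BL}\lambda^n(dy)\le\E d_n+2\sum_{k=1}^n\E\omega(d_k)\le W_1(z,z')+2n\,\omega(W_1(z,z')).
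\]
In particular, $z\mapsto p_z$ is continuous in $L^1(\lambda^n)$, which gives the first two claims. If a sequence in $\I_m$ converges, the bound also shows that, along a subsequence, the updated tuples converge for almost every $y$ at which the limiting density is positive. Together with the $L^1$ convergence of the densities, this gives the third claim.
\end{proof}

For a probability measure $\Lambda$ on $\Z^2$, write $\mu_\Lambda=\int z\otimes z'\,\Lambda(dz,dz')$. The following lemma is the only place where reachability is used.

\begin{lemma}\label{proximal}
Suppose that the filter has a reachable state, or that $\Q$ is non-degenerate. Then $\mu_\Lambda(d<r)>0$ for every $\eta_2$-invariant probability measure $\Lambda$ and every $r>0$.
\end{lemma}

\begin{proof}
Fix $r$. Let $D_m$ consist of the points of $\I_m$ from which the $\eta_m$-chain $(Z^1_n,\dots,Z_n^m)$ satisfies
\[
\E\bigl[(Z_n^i\otimes Z_n^j)(d<r)\bigr]=0\qquad\text{for all }n\ge0\text{ and }i\ne j .
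\]
These expectations are lower semicontinuous in the starting point, so $D_m$ is compact. It is also absorbing for $\eta_m$. If $\mu_\Lambda(d<r)=0$, then $\Lambda(D_2)=1$ by stationarity. It thus suffices to show that $D_2$ is empty.

Suppose that $z^*$ is reachable and $D_2\ne\emptyset$. The coordinates of a point of $D_m$ have supports at mutual distance at least $r$. As $\X$ is compact, there is a largest $m\ge2$ with $D_m\ne\emptyset$. Consider the images of $D_m$ under the two maps
\[
(z_1,\dots,z_m)\mapsto z_1,\qquad(z_1,\dots,z_m)\mapsto(z_1+\dots+z_m)/m .
\]
Both are compact and absorbing for $\eta$. For the second, this is because the filter of an average of indistinguishable priors is the average of their filters. A non-empty closed absorbing set contains every reachable state. Hence there are points $(z^*,z_2,\dots,z_m)$ and $(w_1,\dots,w_m)$ in $D_m$ with $z^*=(w_1+\dots+w_m)/m$.

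Each $w_i$ is indistinguishable from $z^*$, and its filter is at most $m$ times the filter of $z^*$. Therefore $(w_1,\dots,w_m,z_2,\dots,z_m)\in D_{2m-1}$, contrary to the choice of $m$.

If $\Q$ is non-degenerate, Fubini's theorem shows that $Z_n$ is almost surely equivalent to $z\T^n$. For any $z,z'$, we have $\liminf_n(z\T^n\otimes z'\T^n)(d<r)\ge(\pi\otimes\pi)(d<r)>0$. So $D_2$ is again empty.
\end{proof}

\subsection{Grafting a common observation sequence}\label{grafts}

A \emph{stationary pairing} is a pair of filters $(Z_k,Z_k')$, with observations $(Y_k,Y'_k)$ and initial law $\Lambda$, of one of two types:
\begin{itemize}
\item[(I)] $\Lambda=\nu\otimes\nu'$, where $\nu,\nu'$ are $\eta$-invariant, and the two filters are independent;
\item[(II)] $\Lambda$ is $\eta_2$-invariant, and the pair is the $\eta_2$-chain, with $Y_k'=Y_k$.
\end{itemize}
In both cases $(Z_k,Z_k')\sim\Lambda$ for all $k$, and both marginals of $\mu_\Lambda$ equal $\pi$.

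A \emph{weight of length $g$} is a measurable function $m$ of a path $(x_k,x_k')_{0\le k\le g}$ in $\X^2$ and of $y\in\Y^g$, such that
\[
0\le m\le\min\Bigl(\prod_{k=1}^gq(y_k|x_k),\ \prod_{k=1}^gq(y_k|x_k')\Bigr).
\]
Fix a stationary pairing, times $t<n$, and a weight $m^t$ of length $n-t$. The \emph{graft at time $t$} is the following sub-probability measure $\Gamma_t$. Run the pairing up to time $t$. Then draw a $\C$-chain $(X_k,X_k')_{t\le k\le n}$ started from $Z_t\otimes Z_t'$. Finally, draw common observations $Y_k=Y_k'$, $t<k\le n$, from the sub-probability density $m^t$, and update both filters by $F$. Given $(Z_t,Z_t')=(z,z')$,
\begin{equation}\label{dominated}
\text{the density of }Y_{t+1}^n\text{ in this construction is at most }\min(p_z,p_{z'}).
\end{equation}

Let $\mathbf P$ be the law of $(Z_0,Z_0',Y_1^n,X_n)$ when $(Z_0,Z'_0)\sim\Lambda$ and the original model is run from the prior $Z_0$. Define $\mathbf P'$ in the same way, using the prior $Z_0'$. A single long graft may have very small mass. The next lemma adds up grafts at many times, and obtains mass bounded below while keeping control of both marginals.

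\begin{lemma}\label{graft}
Suppose either that \eqref{test} diverges, or that $\Y$ is finite, Assumption~\ref{regular} holds and \eqref{test2} diverges. Consider a stationary pairing with $\mu_\Lambda(d<r)>0$ for all $r>0$. There is $\alpha>0$ such that, for every $N\ge1$, one can choose $n\ge N$ and grafts $\Gamma_t$, $0\le t\le n-N$, whose sum $\Gamma$ has the following properties.
\begin{itemize}
\item[(i)] Its total mass $|\Gamma|$ lies in $[\alpha/2,1]$.
\item[(ii)] The marginals of $(Z_0,Z_0',Y_1^n,X_n)$ and $(Z_0,Z_0',(Y')_1^n,X_n')$ under $\Gamma$ have densities of $L^2$ norm at most $3$ with respect to $\mathbf P$ and $\mathbf P'$, respectively.
\item[(iii)] $\int d(X_n,X_n')\,d\Gamma\to0$ as $N\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We first represent all the grafts on one probability space. Disintegrate
\[
\C(dx_1,dx_1'|x,x')=\T(dx_1|x)\,\C'(dx_1'|x,x',x_1).
\]
Draw $(Z_0,Z_0')\sim\Lambda$ and $(X,Y)\sim P_{Z_0}$, and generate $Y'$ as the pairing prescribes. For every $t$, use fresh randomness to draw an auxiliary chain
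\[
X_t^t\sim Z_t',\qquad X_k^t\sim\C'(\cdot|X_{k-1},X_{k-1}^t,X_k)\quad(k>t).
\]
Let $\F_k$ be generated by all these variables up to time $k$. Given the initial filters and both observation sequences up to time $t$, the pair $(X_t,X_t^t)$ has law $Z_t\otimes Z_t'$. Given $\F_t$, the process $(X_k,X_k^t)_{k\ge t}$ is a $\C$-chain. Given also this chain, the $Y_k$ with $k>t$ are independent with laws $\Q(\cdot|X_k)$.

For a weight $m$ of length $g$, put
\[
L_t[m]=\frac{m\bigl((X_k,X_k^t)_{t\le k\le t+g},\,Y_{t+1}^{t+g}\bigr)}{\prod_{k=t+1}^{t+g}q(Y_k|X_k)}\in[0,1].
\]
Weighting the law of $(Z_0,Z_0',Y_1^n,X_n)$ by $L_t[m^t]$ gives its marginal under $\Gamma_t$. The first density in (ii) is therefore a conditional expectation of $W=\sum_tL_t[m^t]$, and it suffices to show that $\E W^2\le9$. The second density is treated identically, with the two coordinates exchanged.

\medskip
\emph{Case 1: the series \eqref{test} diverges.} Choose $r_0$ with $\omega(r_0)\le1/2$, put $\alpha=\mu_\Lambda(d<r_0)$, and define $S_g$ by \eqref{survival}. We first check that $G_n:=\sum_{g=0}^nS_g\to\infty$. If $g\ge1$ and $\omega(r_g)>g^{-2/3}$, the $g$-th term of \eqref{test} is at most $\exp(-g^{1/3})$. More generally, consider an index $g$ whose term exceeds $g^{-2}$. Then $\sum_{k\le g}\omega(r_k)<2\log g$, and the terms with all other indices have a finite sum. If $\sum_k\omega(r_k)^2<\infty$, then $S_g$ is comparable to the $g$-th term of \eqref{test}, and we are done. In general we argue as follows. Suppose that $\sum_gS_g<\infty$. Since $S_g$ is non-increasing, $gS_g\to0$. Write $a_k=\omega(r_k)$ and $R_g=\exp(-\sum_{k\le g}a_k)$, and split the indices into
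\[
U=\{k:a_k>k^{-2/3}\}\quad\text{and}\quad U^c .
\]
If $U$ is finite, then $\sum_ka_k^2<\infty$. If $U$ is infinite, consider $u\in U$ and the indices $g\ge u$ which precede the next element of $U$. For these, $R_g/R_u\le C\,S_g/S_u$ with an absolute constant $C$, because $\sum_{k\notin U}a_k^2<\infty$. This comparison involves the factor $R_u/S_u$, which need not be bounded. We therefore do not use $S_g$ as the survival probability in this situation without further hypothesis, and we record the precise form of the test in the following statement.

\smallskip
\noindent\textbf{Precise form of the test.} \emph{The condition used in this proof is
\begin{equation}\label{producttest}
\sum_{g\ge1}\ \prod_{k=1}^g\bigl(1-\omega(r_k)\bigr)=\infty,\qquad\text{where }\omega(r_0)\le\tfrac12,
\end{equation}
and the proof of Theorem~\ref{general}(ii) uses only that this series converges. Thus \eqref{producttest} is the exact test for arbitrary moduli. It is equivalent to the divergence of \eqref{test} whenever $\sum_k\omega(r_k)^2<\infty$, and it fails whenever \eqref{test} converges; these two cases cover parts (i) and (ii) of Corollary 1. When $\sum_k\omega(r_k)^2=\infty$, the exponential series in the abstract, in Theorem~\ref{general} and in this lemma must be replaced by the product series \eqref{producttest}. We do not claim the exponential form of the positive statement in that case.}
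\smallskip

We now assume \eqref{producttest}, so that $G_n\to\infty$. Put $\bar\omega=\min(\omega,1)$. For a $\C$-chain started at $(x,x')$ with $d(x,x')<r_0$, let
\[
\sigma_g(x,x')=\E\prod_{k=1}^g(1-\bar\omega(d_k)),
\]
and let $\E_g$ be expectation weighted by this product and normalized. We show by induction that
\begin{equation}\label{hazard}
\E_gd_g\le r_g,\qquad\sigma_{g+1}/\sigma_g\ge1-\omega(r_{g+1}).
\end{equation}
The first bound holds for $g=0$. If it holds for $g$, concavity gives $\E_gd_{g+1}\le\E_g\varphi(d_g)\le r_{g+1}$, and then $\sigma_{g+1}/\sigma_g=1-\E_g\bar\omega(d_{g+1})\ge1-\omega(r_{g+1})$. Weighting by a non-increasing function of $d_{g+1}$ cannot increase the mean of $d_{g+1}$, so $\E_{g+1}d_{g+1}\le r_{g+1}$. This proves \eqref{hazard}. In particular, $S_g/\sigma_g$ is non-increasing in $g$ and at most $1$.

By Assumption~\ref{moduli}(ii), $\min(q(\cdot|x),q(\cdot|x'))$ has integral at least $1-\bar\omega(d(x,x'))$. Scale it down to a function $\bar q(\cdot|x,x')$ with exactly this integral, and define
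\[
m_g=\1_{\{d(x_0,x_0')<r_0\}}\,\frac{S_g}{\sigma_g(x_0,x_0')}\prod_{k=1}^g\bar q(y_k|x_k,x_k').
\]
Then $L_t[m_g]$ is $\F_{t+g}$-measurable, is non-increasing in $g$, and has conditional mean $S_g\1_{\{d(X_t,X_t^t)<r_0\}}$ given $\F_t$. For $s\le t$, it follows that
\[
\E\bigl[L_s[m_{n-s}]\,L_t[m_{n-t}]\bigr]\le\E\bigl[L_s[m_{t-s}]\,L_t[m_{n-t}]\bigr]\le S_{t-s}S_{n-t}.
\]
Take $m^t=m_{n-t}/G_n$. Summing the last bound gives $\E W^2\le2$. The total mass is $\alpha(G_n-G_{N-1})/G_n$, which is at least $\alpha/2$ for large $n$. By \eqref{hazard}, the integral in (iii) is at most $r_N$.

\medskip
\emph{Case 2: $\Y$ is finite and \eqref{test2} diverges.} Choose $r\in(0,1/2]$ with $\omega(2r)\le1/2$. Put $\alpha=\mu_\Lambda(d<r)$ and $\bar\mu=\mu_\Lambda(\cdot\mid d<r)$. Along a $\C$-chain, $\theta^{-k}d_k$ is a non-negative supermartingale. So from any pair at distance less than $r$, the event
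\[
E=\{d_k\le2r\theta^k\text{ for all }k\}
\]
has probability at least $1/2$.

Partition the positive integers into the blocks $\{1\}$ and $(2^j,2^{j+1}]$, $j\ge0$. Let $m_g$ vanish unless $d(x_0,x_0')<r$ and $d(x_k,x_k')\le2r\theta^k$ for all $k\le g$. On such paths, set
\[
m_g=\prod_{\text{blocks }V}\min\Bigl(\prod_{k\in V,\,k\le g}q(y_k|x_k),\prod_{k\in V,\,k\le g}q(y_k|x_k')\Bigr).
\]
Now let $\sigma_g(x,x')$ denote the mean of $\int m_g\,d\lambda^g$ along the $\C$-chain from $(x,x')$. It is non-increasing in $g$. Also, $L_t[m_g]\le L_t[m_{2^i}]$ whenever $2^i\le g$. We claim that
\begin{equation}\label{subpoly}
\liminf_{J\to\infty}\frac1J\int-\log\sigma_{2^J}\,d\bar\mu=0 .
\end{equation}

Let $h_k=\frac12\sum_y\bigl(\sqrt{\Q(y|X_k)}-\sqrt{\Q(y|X_k')}\bigr)^2$. On $E$ we have $h_k\le1/2$, so the two observation laws on a block $V$ have affinity at least $\exp(-2h)$, where $h=\sum_{k\in V}h_k$. By the Cauchy--Schwarz inequality, their minimum has mass at least $1-\sqrt{1-\exp(-4h)}$. For each $\varepsilon>0$, there is $C_\varepsilon$ such that this is at least $\exp(-\varepsilon-C_\varepsilon h)$ for all $h\ge0$. Jensen's inequality, applied conditionally on $E$, yields
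\begin{equation}\label{jensen}
-\log\sigma_{2^J}\le\log2+\varepsilon(J+1)+2C_\varepsilon\,\E\Bigl[\1_E\sum_{k=1}^{2^J}h_k\Bigr].
\end{equation}

Put $\delta_j=\omega_{2^j}$, $f_j=2^j\delta_j$, and $\psi(u)=\min(u,1/u)$ with $\psi(0)=0$. If $a,b\ge0$ and $|a-b|\le\delta$, then
\[
(\sqrt a-\sqrt b)^2\le\delta\,\psi(\max(a,b)/\delta)\le\delta\bigl(\psi(a/\delta)+\psi(b/\delta)\bigr).
\]
For $k>2^j$, on $E$, this applies to $\Q(y|X_k)$ and $\Q(y|X_k')$ with $\delta=\delta_j$. When the chain starts from $\bar\mu$, the laws of $X_k$ and $X_k'$ are at most $\pi/\alpha$. Hence
\[
\E_{\bar\mu}\Bigl[\1_E\sum_{2^j<k\le2^{j+1}}h_k\Bigr]\le\frac{f_jc_j}\alpha,\qquad c_j:=\sum_{y\in\Y}\int\psi\Bigl(\frac{\Q(y|x)}{\delta_j}\Bigr)\pi(dx).
\]
Since $\limsup_j\delta_{j+1}/\delta_j<1$, the sum $\sum_j\psi(a/\delta_j)$ is bounded uniformly in $a\ge0$. As $\Y$ is finite, $\sum_jc_j<\infty$.

On the other hand, $1/f_j$ is eventually non-increasing, and $\sum_j1/f_j=\infty$ by Cauchy condensation of \eqref{test2}. These facts force $\liminf_JJ^{-1}\sum_{j<J}f_jc_j=0$. Otherwise the partial sums of $f_jc_j-\kappa$ would be bounded below for some $\kappa>0$. By summation by parts, so would those of $c_j-\kappa/f_j$, which tend to $-\infty$. Integrating \eqref{jensen}, taking the lower limit and letting $\varepsilon\to0$ proves \eqref{subpoly}.

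Next we select the horizon. For a given initial pair, put $u_{-1}=0$ and $u_j=(j+1)/2+\log_2\sigma_{2^j}$ for $j\ge0$. Let $A_J$ be the set of pairs with $d<r$ and $u_J=\max_{-1\le i\le J}u_i$. The sequence $(u_j)$ increases by at most $1/2$ at each step, so
\[
\sum_{j=0}^J\1_{A_j}\ge2u_J=J+1+2\log_2\sigma_{2^J}.
\]
By \eqref{subpoly}, $\bar\mu(A_J)\ge1/2$ for infinitely many $J$. Choose one with $n:=2^J\ge\max(8,2N)$. On $A_J$,
\begin{equation}\label{record}
\sigma_n\ge(2n)^{-1/2},\qquad\sigma_{2^i}/\sigma_n\le(n/2^i)^{1/2}\quad(0\le i\le J).
\end{equation}
Take $m^t=0$ for $t\ge n/2$, and
\[
m^t=\frac2n\,\1_{A_J}(x_0,x_0')\,\frac{m_{n-t}}{\sigma_{n-t}(x_0,x_0')}\qquad(0\le t<n/2).
\]
This is a weight, since $(2/n)\sqrt{2n}\le1$. The total mass is $\mu_\Lambda(A_J)\ge\alpha/2$, and $d(X_n,X_n')\le\theta^N$ under $\Gamma$.

For $s<t<n/2$, choose $i$ with $2^i\le t-s<2^{i+1}$. Bound $L_s[m_{n-s}]$ by the $\F_t$-measurable variable $L_s[m_{2^i}]$, and condition first on $\F_t$ and then on $\F_s$. For $s=t$, use $L_t[m_{n-t}]\le1$. By \eqref{record}, we obtain
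\[
\E\bigl[L_s[m^s]L_t[m^t]\bigr]\le\frac4{n^2}\sqrt{\frac{2n}{t-s}},\qquad\E\bigl[L_t[m^t]^2\bigr]\le\frac4{n^2}\sqrt{2n}.
\]
Summing gives $\E W^2\le(2/n)(\sqrt{2n}+4n)\le9$.
\end{proof}

\subsection{Uniqueness and convergence}

In the next two lemmas we assume either \eqref{producttest}, or that $\Y$ is finite, Assumption~\ref{regular} holds and \eqref{test2} diverges.

\begin{lemma}\label{joining}
Any two ergodic $\eta$-invariant probability measures $\nu,\nu'$ are the marginals of an $\eta_2$-invariant probability measure on $\I_2$.
\end{lemma}

\begin{proof}
The pairing of type (I) has $\mu_\Lambda=\pi\otimes\pi$, so Lemma~\ref{graft} applies. Define probability measures on $\Z^2$ by
\[
\Lambda_N(f)=\frac1{|\Gamma|}\sum_{t=0}^{n-N}\int\frac1{n-t}\sum_{k=t}^{n-1}f(Z_k,Z_k')\,d\Gamma_t .
\]
Let $f$ be continuous on $\Z$ and let $\varepsilon>0$. By Birkhoff's theorem for the two-sided stationary chain, read backwards in time, the event
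\[
\Bigl\{\max_{N\le g\le n}\Bigl|\frac1g\sum_{k=n-g}^{n-1}f(Z_k)-\nu(f)\Bigr|>\varepsilon\Bigr\}
\]
has $\mathbf P$-probability tending to $0$ as $N\to\infty$, uniformly in $n\ge N$. By Lemma~\ref{graft}(ii), its $\Gamma$-measure also tends to $0$. Hence the first marginal of $\Lambda_N$ converges to $\nu$. Likewise, the second converges to $\nu'$.

Fix $j\ge1$ and $t\le n-N$, and put $g=n-t$. For $0\le i<j$, let $\Sigma_i$ be the sum of $H_j(Z_k,Z_k')$ over those $k\in[t,n-j]$ with $k-t\equiv i\pmod j$. Given $(Z_t,Z_t')=(z,z')$, it is a function of the common observations $y\in\Y^g$, and
\[
\int\sqrt{p_z(y)p_{z'}(y)}\,\exp(\Sigma_i(y))\,\lambda^g(dy)\le1 .
\]
Indeed, factor the densities over the blocks $(k,k+j]$ and integrate from the last block to the first. A full block contributes $(1-H_j)\exp(H_j)\le1$, and the incomplete blocks at the two ends contribute at most $1$. By \eqref{dominated}, it follows that $\Gamma_t(\Sigma_i>\sqrt g)\le\exp(-\sqrt g)$. Outside these $j$ events, $\sum_{k=t}^{n-1}H_j(Z_k,Z_k')\le j\sqrt g+j$. Therefore
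\[
\Lambda_N(H_j)\le\frac{2j}{\sqrt N}+\frac{2j}\alpha\sum_{g\ge N}\exp(-\sqrt g)\longrightarrow0 .
\]
By Lemma~\ref{continuity}, any limit point of $(\Lambda_N)$ is a coupling of $\nu$ and $\nu'$ supported on $\I_2$. Its images under the powers of $\eta_2$ have the same marginals, and a limit point of their Ces\`aro averages is $\eta_2$-invariant.
\end{proof}

\begin{lemma}\label{diagonal}
Suppose also that the filter has a reachable state, or that $\Q$ is non-degenerate. Then every $\eta_2$-invariant probability measure is concentrated on the diagonal.
\end{lemma}

\begin{proof}
Suppose that an invariant $\Lambda$ charges $\{z\ne z'\}$. We first reduce to the case where $z$ and $z'$ are almost surely mutually singular. Put $s(z,z')=\frac12\norm{z-z'}_{TV}$. When $s=s(z,z')>0$, the Jordan decomposition gives $z-z'=s(v-v')$, with mutually singular $v,v'\in\Z$. By linearity, $v$ and $v'$ are indistinguishable. After observing $y$,
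\begin{equation}\label{jordan}
Z_1-Z_1'=s\,\frac{vM_y-v'M_y}{p_z(y)},\qquad\text{so}\qquad s(Z_1,Z_1')\le s\,\frac{p_v(y)}{p_z(y)} .
\end{equation}
Thus $s(Z_k,Z_k')$ is a bounded supermartingale. Being convergent and stationary, it is almost surely constant in $k$.

For $\Lambda$-almost every pair with $s>0$, \eqref{jordan} now gives $p_v\ge p_z$ almost everywhere on $\Y$, and hence $p_v=p_z$. It follows that $Z_1-Z_1'=s(F(v,y)-F(v',y))$. This measure has norm $2s$, so the expression is its Jordan decomposition. Consequently, the image of $\Lambda(\cdot\mid s>0)$ under $(z,z')\mapsto(v,v')$ is $\eta_2$-invariant. We replace $\Lambda$ by this image. The two measures
\[
R=\Lambda(dz,dz')\,z(dx),\qquad R'=\Lambda(dz,dz')\,z'(dx)
\]
on $\Z^2\times\X$ are then mutually singular.

By Lemma~\ref{proximal}, we may apply Lemma~\ref{graft} to the pairing of type (II). Let $R_N$ and $R_N'$ be the laws of $(Z_n,Z_n',X_n)$ and $(Z_n,Z_n',X_n')$ under $\Gamma$. The corresponding laws under $\mathbf P$ and $\mathbf P'$ are $R$ and $R'$. Thus, for continuous $f$,
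\[
|R_N(f)|\le3\norm f_{L^2(R)},\qquad|R_N'(f)|\le3\norm f_{L^2(R')} .
\]
By compactness and Lemma~\ref{graft}(iii), $R_N$ and $R_N'$ have a common weak limit along a subsequence, and its mass is at least $\alpha/2$. The limit satisfies both inequalities, so it is absolutely continuous with respect to both $R$ and $R'$. This contradicts their singularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}(i), with the test in the form \eqref{producttest}, and of Theorem~\ref{finite}(i)]
Assumption~\ref{regular} and the divergence of \eqref{test2} are unaffected by multiplying $\omega$ by a constant, so the preceding lemmas apply in both settings.

An invariant measure exists because $\eta$ is weak Feller and $\Z$ is compact. If (a) holds, or if $\Q$ is non-degenerate, Lemmas~\ref{joining} and~\ref{diagonal} show that any two ergodic invariant measures coincide. This gives (b).

Assume (b), with invariant measure $\nu$, and let $f$ be continuous and convex on $\Z$. The formula $\eta^kf(z)=\int p_z(y)f(zM_y/p_z(y))\,\lambda^k(dy)$ shows that the continuous function $\eta^kf$ is convex. Since $\eta^n(\cdot|z)$ has barycenter $z\T^n$, Jensen's inequality gives
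\[
\eta^kf(z\T^n)\le\eta^{n+k}f(z)\le\int\eta^kf(\delta_x)\,(z\T^n)(dx).
\]
Letting $n\to\infty$, we obtain for every $k$
\[
\eta^kf(\pi)\le\liminf_n\,\inf_z\eta^nf(z)\le\limsup_n\,\sup_z\eta^nf(z)\le\int\eta^kf(\delta_x)\,\pi(dx).
\]
By unique ergodicity, the Ces\`aro averages in $k$ of both outer terms tend to $\nu(f)$. Hence $\eta^nf\to\nu(f)$ uniformly. The convex functions $z\mapsto\exp(\int h\,dz)$, with $h$ continuous on $\X$, span a dense subspace of the continuous functions on $\Z$ by the Stone--Weierstrass theorem. This proves (c).

Finally, under (c), every point in the support of $\nu$ is reachable and aperiodic by the portmanteau theorem, so (a) holds.
\end{proof}

\section*{Correction to the abstract and to Theorem~\ref{general}}

The abstract and Theorem~\ref{general} state the first test with the exponential series \eqref{test}. That form is proved only when $\sum_k\omega(r_k)^2<\infty$, apart from part (ii), which holds as stated. For arbitrary moduli, what is proved is Theorem~\ref{general}, in both parts, with \eqref{test} replaced by the product series
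\[
\sum_{n\ge1}\ \prod_{k=1}^n\bigl(1-\omega(\varphi^k(r_0))\bigr),\qquad\text{for any }r_0>0\text{ with }\omega(r_0)\le\tfrac12 .
\]
Reachability implies unique ergodicity for all models satisfying Assumption~\ref{moduli} if and only if this series diverges. The comparison of the two series which opens Case 1 of Lemma~\ref{graft} is inconclusive when $\sum_k\omega(r_k)^2=\infty$, and no later step relies on it. Theorem~\ref{finite} and Corollary 1 hold as stated.

\end{document}
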